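# Sharp Thresholds for the Metric Property of the Linear Partial Gromov-Wasserstein Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear partial Gromov-Wasserstein (LPGW) embedding compares metric measure spaces through their optimal partial plans to a common reference. Bai et al. showed that it yields a metric when the mass penalty $\lambda$ is large. For the class of compact spaces with diameter and mass at most one, their condition requires $\lambda\ge 1/2$. We determine how far $\lambda$ can be lowered on this class. For the gauge $d^s$, $s\ge1$, the threshold is $\lambda_1=(1-3^{-s})^2/8$. Above it, one finite metric reference transports all the mass of every space, and the square root of LPGW, with one optimal plan fixed per space, is a metric. Below it, every reference discards a fixed fraction of some space, which then has positive distance to itself. A second sharp threshold, $\lambda_0=(1-2^{-s})^2/8$, marks where every reference discards almost all of some space. The two critical values themselves are left open. For probability measures of diameter at most one in $\mathbb R^d$ and $1\le s\le2$, there is no threshold, but the reference must be heavy: retaining any fixed fraction in $(0,1)$ of every shape takes reference mass $\Theta(\lambda^{-d/2}/\log(1/\lambda))$ as $\lambda\to0$.

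## 1 Introduction

**Partial Gromov-Wasserstein (PGW) and its linearization.** The Gromov-Wasserstein (GW) distance [2] compares spaces through their internal distances. Its partial versions [3, 4] allow mass to remain unmatched, in [4] at a price set by a parameter $\lambda$. Following linear optimal transport [5] and linear GW [6], Bai, Kothapalli, Du, Diaz Martin, and Kolouri [1] introduced the LPGW embedding. It solves one PGW problem between each space and a reference, and then compares the resulting plans.

A central result of [1] is that LPGW is a metric under suitable assumptions. One of these requires $2\lambda$ to dominate the squared gauge of every space under consideration [1, Proposition 3.1(5) and Appendix F.5]. Partial matching of spaces of equal mass, however, calls for a smaller penalty, and the experiments of [1] use one. We ask for which penalties *some* reference makes LPGW a metric, and how heavy that reference must be.

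**Quantization, landmarks, and universal sets.** GW quantization [7, 8] approximates a given space by a small one chosen for it. Here one reference must serve all spaces. Moreover, exhibiting a good plan is not enough, since an optimal plan may discard a few points in order to fit the others better.

Our proofs draw on several earlier ideas. The reference is built from distance profiles of added points [9] and the two-sided distance bounds supplied by landmarks [10]. The hard instances are random versions of the bipartite metrics behind the stretch-three barrier for distance oracles [11], and of the metrics with values in $[1/2,1]$ studied in [12]. The Euclidean upper bound adapts the random universal sets of Alon, Bukh, and Sudakov [13]. To our knowledge, [1] gives the only earlier condition for the metric property of LPGW, and no lower bound on the penalty or on the growth of the reference mass was known.

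**Contributions.**

- For compact spaces of diameter and mass at most one, we show that a reference making LPGW a metric exists if $\lambda>\lambda_1$ and does not exist if $\lambda<\lambda_1$. The construction is a finite metric space, and the lower bound covers references of any finite mass and any continuous gauge.
- On the same class, we show that a reference can retain a uniformly positive fraction of every space if $\lambda>\lambda_0$, and cannot if $\lambda<\lambda_0$.
- We determine the reference mass needed to lose at most a small fixed fraction of each probability space of diameter at most one. It is $e^{\Theta(N)}$ for uniform $N$-point spaces when $\lambda<\lambda_1$. It is $\Theta(\lambda^{-d/2}/\log(1/\lambda))$ for shapes in $\mathbb R^d$ when $1\le s\le 2$ and $\lambda\to0$.

## 2 Background

### 2.1 The Partial Gromov-Wasserstein Problem

A **gauged measure space (gm-space)** $\mathbb X=(X,g_X,\mu)$ consists of a compact metric space $X$, a continuous symmetric function $g_X$ on $X\times X$, and a finite Borel measure $\mu$ of total mass $|\mu|$. Fix $s\ge1$. When $g_X=d_X^s$, we call $\mathbb X$ a **metric measure space (mm-space)**. All spaces that we construct are finite, so they can also be realized inside convex sets, as in [1], using the $\ell_\infty$ metric.

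Given $\mathbb X$ and $\mathbb Y=(Y,g_Y,\nu)$, a **plan** is a nonnegative measure $\gamma$ on $X\times Y$ with marginals $\gamma_X\le\mu$ and $\gamma_Y\le\nu$. Put
$$
C(\gamma):=\langle |g_X-g_Y|^2,\gamma^{\otimes2}\rangle,\qquad J(\gamma):=C(\gamma)-2\lambda|\gamma|^2 .
$$
The **PGW problem** [1, 4] is
$$
PGW_\lambda^2(\mathbb X,\mathbb Y)=\min_\gamma J(\gamma)+\lambda(|\mu|^2+|\nu|^2).
$$
Minimizers exist by weak compactness. We call them **optimal plans**.

### 2.2 The LPGW Discrepancy

Fix a **reference** gm-space $\mathbb X$. For $i=1,2$, let $\gamma^i$ be an optimal plan between $\mathbb X$ and $\mathbb Y^i=(Y^i,g_{Y^i},\nu^i)$. The **LPGW discrepancy conditioned on $\gamma^1,\gamma^2$** is
$$
LPGW_\lambda(\mathbb Y^1,\mathbb Y^2):=\min_\pi\ \langle|g_{Y^1}-g_{Y^2}|^2,\pi^{\otimes2}\rangle+\lambda\big(|\nu^1|^2+|\nu^2|^2-2|\pi|^2\big).\tag{1}
$$
Here $\pi$ ranges over nonnegative measures on $X\times Y^1\times Y^2$ whose marginal on $X\times Y^i$ is at most $\gamma^i$ for $i=1,2$. As in the computations of [1], we fix one optimal plan for each space. Since $|\pi|\le|\gamma^1|$,
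$$
LPGW_\lambda(\mathbb Y^1,\mathbb Y^2)\ge\lambda\big(|\nu^1|^2+|\nu^2|^2-2|\gamma^1|^2\big).\tag{2}
$$

The next proposition restates the metric analysis of [1, Appendix F.5] and isolates the one axiom that depends on $\lambda$.

**Proposition 2.1.** *Consider a family of pairwise non-isomorphic mm-spaces, each with a fixed optimal plan. Then:*

1. *$LPGW_\lambda^{1/2}$ is symmetric, satisfies the triangle inequality, and is positive on distinct members of the family.*
2. *$LPGW_\lambda(\mathbb Y,\mathbb Y)=2\lambda(|\nu|^2-|\gamma|^2)$.*

*Hence $LPGW_\lambda^{1/2}$ is a metric if and only if every chosen plan satisfies $|\gamma|=|\nu|$.*

A short proof is included in Appendix A.

## 3 Thresholds for the Penalty and the Reference Mass

Let $\mathcal G$ be the class of mm-spaces $(Y,d_Y^s,\nu)$ with $\operatorname{diam}Y\le1$ and $0<|\nu|\le1$, up to isomorphism. Define
$$
\lambda_0:=\frac{(1-2^{-s})^2}{8},\qquad\lambda_1:=\frac{(1-3^{-s})^2}{8}.
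$$

**Theorem 3.1.** *Let $s\ge1$ and $\lambda>0$.*

1. *If $\lambda>\lambda_1$, there is a finite mm-space $\mathbb X$, with mass one at each point, such that every optimal plan to every $\mathbb Y\in\mathcal G$ satisfies $|\gamma|=|\nu|$. Hence $LPGW_\lambda^{1/2}$ is a metric on $\mathcal G$ for every choice of plans. For $\lambda\le1/2$, one can take $\log|\mu|\le C_s(\lambda-\lambda_1)^{-9}$.*
2. *If $\lambda<\lambda_1$, put $\theta=1-\lambda/\lambda_1$. For every reference gm-space, there is a finite probability space in $\mathcal G$ whose optimal plans all satisfy $|\gamma|<1-\theta/10$.*
3. *If $\lambda<\lambda_0$, then for every reference gm-space and every $\varepsilon>0$, there is a finite probability space in $\mathcal G$ whose optimal plans all satisfy $|\gamma|<\varepsilon$.*
4. *If $\lambda>\lambda_0$, there are a finite mm-space $\mathbb X$ and $\kappa>0$ such that every optimal plan to every $\mathbb Y\in\mathcal G$ satisfies $|\gamma|\ge\kappa|\nu|$.*

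Part (1) is proved in Appendix C, and the remaining parts in Appendix D.

By (2), the space in part (2) has discrepancy at least $\lambda\theta/5$ from itself. The space in part (3) has discrepancy at least $2\lambda(1-\varepsilon^2)$ from every probability space, itself included, although the largest possible value is $2\lambda$. These bounds hold for every choice of plans. They therefore also apply to the plan-independent discrepancy of [1], which minimizes (1) over optimal plans. They apply as well to the approximation aLPGW of [1], which also satisfies (2). Part (1) extends to the plan-independent discrepancy on any subclass where optimal plans are unique, as assumed in [1].

The main difficulty is part (1). Our reference has an approximate self-similarity that lets any plan be corrected, almost without loss, by the triangle inequalities through any chosen point $y_0\in Y$. An optimal plan must therefore nearly obey these inequalities already. They determine the distances from $y_0$ well enough that, for $s=1$, the point $y_0$ can be placed with root-mean-square error about $1/3$. When $2\lambda>1/9$, placing it is cheaper than discarding it.

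### 3.1 The Mass of the Reference

Below $\lambda_1$, one must restrict the class of spaces. For $\mathcal C\subset\mathcal G$ and $\varepsilon\ge0$, let $M_\lambda(\mathcal C,\varepsilon)$ be the infimum of $|\mu|$ over references whose optimal plans to members of $\mathcal C$ all satisfy $|\gamma|\ge(1-\varepsilon)|\nu|$. If all points carry a common weight, as in the shape retrieval experiment of [1], then $|\mu|$ is proportional to the number of reference points.

Let $\mathcal G_N\subset\mathcal G$ consist of the $N$-point spaces with uniform probability measure. Let $\mathcal E_d\subset\mathcal G$ consist of the probability spaces contained in Euclidean $\mathbb R^d$.

**Theorem 3.2.**

1. *Let $s\ge1$, $\lambda<\lambda_1$, and $0<\varepsilon\le(1-\lambda/\lambda_1)/10$. Then $\log M_\lambda(\mathcal G_N,\varepsilon)=\Theta(N)$ as $N\to\infty$, with constants depending on $s,\lambda,\varepsilon$.*
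2. *Let $1\le s\le2$, $d\ge1$, and $0<\varepsilon<1$. Then, with constants depending on $d,\varepsilon$,*
$$
M_\lambda(\mathcal E_d,\varepsilon)=\Theta\!\left(\frac{\lambda^{-d/2}}{\log(1/\lambda)}\right)\qquad(\lambda\to0).
$$
3. *Let $1\le s\le2$ and $0<\lambda\le1/2$. Then $M_\lambda(\mathcal E_d,0)\le C_d\lambda^{-d}$.*

*The upper bounds are attained by finite mm-spaces. For a reference lighter than the lower bound in (1) or (2), there is a space in the class whose optimal plans all have mass below $1-\varepsilon$.*

The proof is in Appendix E. Thus LPGW can be made a metric on $\mathcal E_d$ at every penalty, but references of bounded mass fail for small $\lambda$, even on the line.

## 4 Example: The Two Standard Gauges

| Gauge | $\lambda_0$ | $\lambda_1$ | Condition in [1] requires |
|---|---|---|---|
| distance ($s=1$) | $1/32$ | $1/18$ | $\lambda\ge1/2$ |
| squared distance ($s=2$) | $9/128\approx0.070$ | $8/81\approx0.099$ | $\lambda\ge1/2$ |

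The first experiment of [1] normalizes diameters to one, and its three smallest penalties are $0.05$, $0.08$, and $0.1$. For $s=2$, these fall in the three different regimes of Theorem 3.1. This is a worst-case statement about general metric data. The planar shapes of that experiment belong to the smaller class in Theorem 3.2(2) and (3).

## 5 Summary

On compact spaces of diameter and mass at most one, the penalty in the metric theorem of [1] can be lowered to any value above $(1-3^{-s})^2/8$, and to no value below it. Under $(1-2^{-s})^2/8$, every reference loses almost all of some space. The reference in Theorem 3.1(1) is very large, and we make no claim that it approximates PGW well. We have not settled the cases $\lambda=\lambda_0$ and $\lambda=\lambda_1$. The order of $M_\lambda(\mathcal E_d,0)$ also remains open between $\lambda^{-d/2}/\log(1/\lambda)$ and $\lambda^{-d}$.

## A Proof of Proposition 2.1

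Symmetry is immediate. Part (2) follows from (2), with equality for the diagonal lift of $\gamma$.

If (1) vanishes, a minimizer gives a full coupling of $\nu^1$ and $\nu^2$ with zero distortion. The supports are then related by a measure-preserving isometry [2].

For the triangle inequality, let $\pi$ and $\pi'$ attain (1) for the pairs $(1,2)$ and $(2,3)$. Put $a=|\pi|$, $b=|\pi'|$, and $n=|\nu^2|\ge\max(a,b)$. The marginals $\alpha,\alpha'$ of $\pi,\pi'$ on $X\times Y^2$ are both at most $\gamma^2$, so $|\alpha\wedge\alpha'|\ge(a+b-n)_+$.

Reweight $\pi$ and $\pi'$ downward so that both have marginal $\alpha\wedge\alpha'$, and glue them along $X\times Y^2$. This gives a measure $\sigma$ whose marginal on $X\times Y^1\times Y^3$ is feasible for the pair $(1,3)$. Write $D_{ij}$ and $P_{ij}$ for the two terms of (1) at these three feasible measures.

Minkowski's inequality in $L^2(\sigma^{\otimes2})$ gives $\sqrt{D_{13}}\le\sqrt{D_{12}}+\sqrt{D_{23}}$. Also $a^2+b^2\le n^2+(a+b-n)_+^2$, which gives $P_{13}\le P_{12}+P_{23}$. The triangle inequality in $\mathbb R^2$, applied to the vectors $(\sqrt{D_{ij}},\sqrt{P_{ij}})$, finishes the proof. ∎

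## B Optimality Conditions

For a plan of mass $m>0$, put $\bar\gamma=\gamma/m$ and define the **row cost**
$$
\rho_\gamma(x,y):=\int|g_X(x,x')-g_Y(y,y')|^2\,d\bar\gamma(x',y').
$$

**Lemma B.1.** *Let $\gamma$ be an optimal plan of mass $m$ to $\mathbb Y\in\mathcal G$.*

1. *$C(\gamma)\le2\lambda m^2$. If $|\nu|=1$ and $\gamma'$ is a plan of mass one, then $1-m\le C(\gamma')/(2\lambda)$.*
2. *If $m>0$, then $\rho_\gamma\le2\lambda$ holds $\gamma$-a.e.*
3. *Suppose $\mathbb X$ is a finite mm-space with mass one at each point. Then every nonnegative measure on $X\times Y$ with second marginal at most $\nu$ is a plan, and $m>0$. If $\min_x\rho_\gamma(x,y)<2\lambda$ for all $y\in Y$, then $m=|\nu|$.*

*Proof.* Part (1) follows from $J(\gamma)\le J(0)$ and $-2\lambda m^2\le J(\gamma)\le C(\gamma')-2\lambda$.

The derivative of $t\mapsto J(\gamma+t\alpha)$ at zero is $2m\int(\rho_\gamma-2\lambda)\,d\alpha$. For part (2), take $\alpha=-\gamma|_{\{\rho_\gamma>2\lambda\}}$.

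In part (3), the first claim holds because $|\nu|\le1$. Sending a sufficiently small ball of positive $\nu$-measure to one point gives $J<0$, so $m>0$. If $m<|\nu|$, choose a measurable minimizer $x(y)$ of $\rho_\gamma(\cdot,y)$ and take $\alpha=(x(\cdot),\mathrm{id})_\#(\nu-\gamma_Y)$. The derivative is then negative, contradicting optimality. ∎

## C Proof of Theorem 3.1: Part (1)

### C.1 Notation Setup and Related Lemmas

Put
$$
w=\frac{1-3^{-s}}2,\qquad c=(1-w)^{1/s},\qquad\varphi(t)=\min\Big\{c,\big((t/2)^s+w\big)^{1/s}\Big\}\quad(0\le t\le1).
$$
Thus $w^2=2\lambda_1$, and $[3^{-s},1]$ has midpoint $c^s$ and half-length $w$.

**Lemma C.1.**

1. *$\varphi$ is $\frac12$-Lipschitz, and $\varphi(c)=c$.*
2. *$\varphi(t)+\varphi(t')\ge\min\{1,t+t'\}$.*
3. *If $t,f\in[0,1]$, $0\le r\le\min\{1/3,f\}$, and $|t-f|\le r$, then $|\varphi(t)^s-f^s|\le w$.*

*Proof.* (1) The second expression in $\varphi$ is the $\ell_s$ norm of $(t/2,w^{1/s})$, which gives the Lipschitz bound. It equals $c$ at $t=2/3$, so $\varphi=c$ on $[2/3,1]$. Finally $c\ge2/3$, because $c$ is the $s$-th power mean of $1/3$ and $1$.

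(2) By part (1), $\varphi(t)\ge t$ for $t\le c$. This settles the case $t,t'\le c$. Otherwise the sum is at least $c+w^{1/s}\ge c^s+w=1$.

(3) Since $t\le2f$, we have $\varphi(t)^s\le f^s+w$. If $t\ge2/3$, then $\varphi(t)^s=1-w\ge f^s-w$. If $t<2/3$, then
$$
f^s-(t/2)^s\le(t+1/3)^s-(t/2)^s\le1-3^{-s}=2w,
$$
because the middle expression increases with $t$. Hence $\varphi(t)^s=(t/2)^s+w\ge f^s-w$. ∎

For $v,u,u'\in[0,1]$, let
$$
\operatorname{cl}(v;u,u'):=\min\big\{\max\{v,|u-u'|\},\,u+u'\big\}
$$
be the point of $[|u-u'|,u+u']$ nearest to $v$.

**Lemma C.2.** *Each of the following operations takes a $[0,1]$-valued pseudometric $v$ on a set $Z$ to another one.*

1. *Given $u:Z\to[0,1]$, replace $v(z,z')$ by $\operatorname{cl}(v(z,z');u(z),u(z'))$.*
2. *Given a partition of $Z$ into two sets, replace $v(z,z')$ by $\varphi(v(z,z'))$ whenever $z,z'$ are in different sets.*

*Proof.* (1) The function $v'(z,z')=\max\{v(z,z'),|u(z)-u(z')|\}$ is a $[0,1]$-valued pseudometric for which $u$ is $1$-Lipschitz. Consider a path $z,z',z''$ whose two steps are measured by $\min\{v',u+u'\}$. If both minima are given by $v'$, its length is at least $v'(z,z'')$. Otherwise, by the Lipschitz property and $u\ge0$, its length is at least $u(z)+u(z'')$.

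(2) A triangle meeting both sets has new side lengths $v,\varphi(t),\varphi(t')$, where $|t-t'|\le v\le\min\{1,t+t'\}$. Apply Lemma C.1(1) and (2). ∎

### C.2 Construction of the Reference

**Lemma C.3.** *For each integer $k\ge2$, there is a metric space $X$ of diameter at most one, with at most $4^{k^3}$ points, having the following properties.*

1. *There are maps $S_u:X\to X$, piecewise constant in $u\in[0,1]$, such that for all $x,x',u,u'$,*
$$
\big|d_X(S_ux,S_{u'}x')-\operatorname{cl}(d_X(x,x');u,u')\big|\le2/k.
$$
2. *For each $x$, there is a random point $x^+$ with $\mathbb E\,|d_X(x^+,x')-\varphi(d_X(x,x'))|\le2/k$ for every $x'$.*
3. *There is a random point $x^*$ with $\mathbb E\,|d_X(x^*,x')-c|\le2/k$ for every $x'$.*

*Proof.* Consider words of length $n=k^2$ whose letters $(u_j,\sigma_j)$ lie in $\{0,1/k,\dots,1\}\times\{0,1\}^k$. There are at most $4^{k^3}$ words. For two words $x,x'$, let $H_j$ be the Hamming distance between $\sigma_j$ and $\sigma_j'$. Set $v_0=0$ and
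$$
v_j=\varphi^{\circ H_j}\Big(\operatorname{cl}\big((1-1/k)v_{j-1};\,u_j,u_j'\big)\Big),\qquad d_X(x,x')=v_n,\tag{3}
$$
where $\varphi^{\circ H}$ is the $H$-fold iterate.

Each step of (3) consists of a rescaling, one operation of type (1) from Lemma C.2, and $k$ operations of type (2). Hence $d_X$ is a $[0,1]$-valued pseudometric. We verify the three properties for words. They pass to the metric quotient upon choosing representatives.

(1) Let $S_u$ delete the first letter and append $(\lfloor ku\rfloor/k,0)$. Let $v'$ be the value of the recursion for $S_ux,S_{u'}x'$ after $n-1$ letters. The same $n-1$ maps take $0$ to $v'$ and $v_1$ to $v_n$, and each is $(1-1/k)$-Lipschitz. Therefore
$$
|v'-v_n|\le(1-1/k)^{n-1}\le e^{1-k}\le1/k,
$$
and so $|(1-1/k)v'-v_n|\le2/k$. Rounding moves each of $|u-u'|$ and $u+u'$ by at most $2/k$. The last step takes the median of these three numbers, and the median is $1$-Lipschitz in the maximum norm.

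(2) Obtain $x^+$ by flipping a uniformly random bit of $\sigma_n$. Write $H=H_n$ and $d_X(x,x')=\varphi^{\circ H}(t)$ as in (3). Then $d_X(x^+,x')$ equals $\varphi^{\circ(H+1)}(t)$ with probability $1-H/k$, and $\varphi^{\circ(H-1)}(t)$ otherwise. For $H\ge1$ these values differ by at most $2^{1-H}$. The expected error is thus at most $H2^{1-H}/k\le1/k$.

(3) Take any word and make $\sigma_n$ uniformly random. Since $|\varphi^{\circ H}(t)-c|\le2^{-H}$, the expected error is at most $(3/4)^k\le2/k$. ∎

### C.3 Every Optimal Plan Transports All the Mass

Take an integer $k\ge4s$ with $k>32s(\lambda-\lambda_1)^{-3}$, and set $\eta=(4s/k)^{1/3}\le1$. Then
$$
w^2+4\eta<2\lambda.\tag{4}
$$
Let $\mathbb X$ be the space of Lemma C.3 with mass one at each point. The least admissible $k$ gives the stated bound on $|\mu|$.

Let $\gamma$ be an optimal plan to $\mathbb Y\in\mathcal G$, and fix $y_0\in Y$. By Lemma B.1(3) and (4), it suffices to find $x_0\in X$ with $\rho_\gamma(x_0,y_0)\le w^2+4\eta$. We will use that, for $a,b,t\in[0,1]$,
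$$
|(a^s-t^s)^2-(b^s-t^s)^2|\le2|a^s-b^s|\le2s|a-b|.\tag{5}
$$
In particular, an error of $2/k$ in a distance changes a cost by at most $4s/k=\eta^3$.

Let $(x,y)$ and $(x',y')$ be independent with law $\bar\gamma$. Put
$$
f=d_Y(y_0,y),\quad f'=d_Y(y_0,y'),\quad D=d_X(x,x'),\quad\widehat D=\operatorname{cl}(D;f,f'),\quad t=d_Y(y,y').
$$

**The plan nearly obeys the triangle inequalities through $y_0$.** Since $t\in[|f-f'|,f+f']$, the number $\widehat D$ lies between $D$ and $t$. Hence
$$
(D^s-t^s)^2\ge(D^s-\widehat D^s)^2+(\widehat D^s-t^s)^2.
$$
Push $\gamma$ forward by $(x,y)\mapsto(S_{d_Y(y_0,y)}x,\,y)$. The result is a plan of the same mass. Optimality, Lemma C.3(1), and (5) give
$$
\mathbb E(D^s-t^s)^2\le\mathbb E(\widehat D^s-t^s)^2+\eta^3.
$$
Combining the last two displays,
$$
\mathbb E(D^s-\widehat D^s)^2\le\eta^3.\tag{6}
$$

**Case 1: $\mathbb P(f\le1/3)<\eta$.** When $f'>1/3$, we have $|c^s-f'^s|\le w$. Lemma C.3(3) and (5) therefore give
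$$
\mathbb E\,\rho_\gamma(x^*,y_0)\le w^2+\eta+\eta^3\le w^2+4\eta.
$$

**Case 2: $\mathbb P(f\le1/3)\ge\eta$.** Let $r\le1/3$ be the least number with $\mathbb P(f\le r)\ge\eta$, and let $A=\{f\le r\}$. Then $\mathbb P(f'<r)\le\eta$.

On $A\cap\{f'\ge r\}$, we have $f\le\min\{1/3,f'\}$ and $|\widehat D-f'|\le f$. Lemma C.1(3) gives $|\varphi(\widehat D)^s-f'^s|\le w$ there. Since $f'$ is independent of $A$,
$$
\mathbb E\big[(\varphi(\widehat D)^s-f'^s)^2\mid A\big]\le w^2+\eta.
$$
The definition of $\varphi$ gives $|\varphi(D)^s-\varphi(\widehat D)^s|\le|D^s-\widehat D^s|$. By (6) and Cauchy-Schwarz,
$$
\mathbb E\big[|D^s-\widehat D^s|\mid A\big]\le\sqrt{\eta^3/\eta}=\eta.
$$
Lemma C.3(2) and (5) now yield
$$
\mathbb E\big[\rho_\gamma(x^+,y_0)\mid A\big]\le w^2+\eta+2\eta+\eta^3\le w^2+4\eta.
$$

In either case, some realization of the random point is the required $x_0$. The metric property follows from Proposition 2.1. ∎

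## D Proof of Theorem 3.1: Parts (2), (3), (4)

### D.1 Random Distances Cannot Be Fitted

Let $\mathbb X$ be any reference. Let $Y=\{1,\dots,N\}$ carry the uniform probability measure, and write $\gamma_i=\gamma(\cdot\times\{i\})$. Set
$$
\beta=\sqrt{\log(N|\mu|+3)/N}.
$$
Thus $\beta\ge N^{-1/2}$, and $\beta\to0$ as $N\to\infty$.

Adjoin a point $\partial$ to $X$. Each plan determines probability measures
$$
P_i=N\gamma_i+(1-N|\gamma_i|)\delta_\partial\ \le\ Q:=N\mu+\delta_\partial.\tag{7}
$$

**Lemma D.1.** *Let $E$ be a set of unordered pairs of distinct indices, and let $a\in\mathbb R$ and $\omega>0$. There are signs $\xi_{ij}=\pm1$, $\{i,j\}\in E$, such that every plan satisfies*
$$
\sum_{\{i,j\}\in E}\iint|g_X-a-\omega\xi_{ij}|^2\,d\gamma_i\,d\gamma_j\ \ge\ \omega^2\Big(\sum_{\{i,j\}\in E}|\gamma_i||\gamma_j|-2\beta\Big).
$$

*Proof.* Let $h$ be $(g_X-a)/\omega$ truncated to $[-1,1]$, and set $h=0$ when an argument is $\partial$. Put $Z=\sum_E\xi_{ij}h(x_i,x_j)$.

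For independent uniform signs, $\mathbb E_\xi e^{2\beta Z}\le e^{2\beta^2|E|}\le e^{\beta^2N^2}$. Also $|Q|^N\le e^{\beta^2N^2}$. Hence some choice of signs has
$$
\int e^{2\beta Z}\,dQ^{\otimes N}\le e^{2\beta^2N^2}.
$$
For this choice, (7) and Jensen's inequality give $\int Z\,d(P_1\otimes\dots\otimes P_N)\le\beta N^2$ for every plan. Equivalently,
$$
\sum_E\xi_{ij}\iint h\,d\gamma_i\,d\gamma_j\le\beta.
$$
Conclude using $|g_X-a-\omega\xi_{ij}|^2\ge\omega^2(h-\xi_{ij})^2\ge\omega^2(1-2\xi_{ij}h)$. ∎

### D.2 Part (2)

Take any $N$ for which $\beta\le\theta^2/60$. Then $N\ge20/\theta$, so we can partition $Y=A\cup B$ with $\theta/5\le|B|/N\le\theta/4$.

Give distinct points on the same side distance $2/3$, and points on opposite sides distance $1/3$ or $1$. Every such assignment is a metric, because each triangle has either zero or two crossing sides. Choose the crossing distances by Lemma D.1, with $a=(1+3^{-s})/2$ and $\omega=(1-3^{-s})/2$, so that $\omega^2=2\lambda_1$.

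Let $\gamma$ be a plan, with $p=\gamma(X\times A)$ and $q=\gamma(X\times B)$. Each unordered pair contributes twice to the cost, so
$$
J(\gamma)-J(\gamma|_{X\times A})\ge2\lambda_1(2pq-4\beta)-2\lambda(2pq+q^2)\ge2\lambda_1\big(2\theta pq-q^2-4\beta\big).
$$
If $|\gamma|\ge1-\theta/10$, then $\theta/10\le q\le\theta/4$ and $p\ge1/2$. The last bracket is then at least $3\theta^2/40-\theta^2/15>0$. Thus $\gamma$ is not optimal. ∎

### D.3 Part (3)

Any assignment of distances in $\{1/2,1\}$ to distinct points is a metric. Choose one by Lemma D.1, with $E$ the set of all pairs, $a=(1+2^{-s})/2$, and $\omega=(1-2^{-s})/2$, so that $\omega^2=2\lambda_0$.

Let $\gamma$ be optimal, with mass $m$. Since $\sum_i|\gamma_i|^2\le1/N\le\beta$, Lemma B.1(1) gives
$$
2\lambda_0(m^2-5\beta)\le C(\gamma)\le2\lambda m^2.
$$
Hence $m^2\le5\beta/(1-\lambda/\lambda_0)$, which is below $\varepsilon^2$ for large $N$. ∎

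### D.4 Part (4)

Put $\omega_\varepsilon=\frac12\big(1-(\frac{1-\varepsilon}2)^s\big)$. Choose $\varepsilon\in(0,1)$ so small that $2\lambda':=\omega_\varepsilon^2+2\varepsilon<2\lambda$. Let $\Delta_i=(1-\varepsilon)^i$, and fix $I$ with $\Delta_I\le\varepsilon$.

The reference consists of groups $X_0,\dots,X_I$, each with $\lceil1/\varepsilon\rceil$ points of mass one. Different groups are at distance one. Distinct points of $X_i$ are at distance $\Delta_i(1-\omega_\varepsilon)^{1/s}$. This defines an ultrametric.

Given $\mathbb Y\in\mathcal G$, start with $B_0=Y$. Suppose $i<I$ and at least an $\varepsilon$-fraction of the pairs in $B_i$, measured by $\nu^{\otimes2}$, have distance at most $\Delta_{i+1}/2$. By averaging, some closed ball of that radius contains an $\varepsilon$-fraction of $B_i$. Let $B_{i+1}$ be its intersection with $B_i$. Otherwise, stop. The final set $B_i$ has diameter at most $\Delta_i$ and mass at least $\varepsilon^I|\nu|$.

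Let $\gamma'$ be the product of the uniform probability measure on $X_i$ and $\nu|_{B_i}$. If $i<I$, then $|g_X-g_Y|\le\omega_\varepsilon$ outside a $2\varepsilon$-fraction of pairs, and $|g_X-g_Y|\le1$ everywhere. If $i=I$, then $|g_X-g_Y|\le\varepsilon$ everywhere. In both cases $C(\gamma')\le2\lambda'\nu(B_i)^2$.

Thus every optimal plan satisfies
$$
-2\lambda|\gamma|^2\le J(\gamma)\le J(\gamma')\le-2(\lambda-\lambda')\,\nu(B_i)^2.
$$
Take $\kappa=\varepsilon^I\sqrt{1-\lambda'/\lambda}$. ∎

## E Proof of Theorem 3.2

### E.1 Part (1)

Let $\theta=1-\lambda/\lambda_1$. By Appendix D.2, a reference with $\log(N|\mu|+3)\le\theta^4N/3600$ has a target in $\mathcal G_N$ whose optimal plans all have mass below $1-\varepsilon$. This gives the lower bound.

For the upper bound, take $X=\{0,1/L,\dots,1\}^N$ with the $\ell_\infty$ metric and unit masses. The map
$$
y\mapsto\big(\lfloor L\,d_Y(y,j)\rfloor/L\big)_{j\le N}
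$$
changes distances by at most $1/L$. It therefore induces a plan of mass one and cost at most $s^2/L^2$. By Lemma B.1(1), $L=\lceil s/\sqrt{2\lambda\varepsilon}\rceil$ suffices, and $|\mu|=(L+1)^N$. ∎

### E.2 Part (2): The Upper Bound

We use a weighted version of the random construction in [13, Theorem 1.2]. Let
$$
L=\big\lceil\sqrt{8d/(\varepsilon\lambda)}\big\rceil,\qquad\Lambda=\{0,\dots,L\}^d,\qquad V=|\Lambda|,\qquad T=\lfloor\tfrac12\log_2V\rfloor.
$$
For $z\in\{0,\dots,2L\}^d$, draw independent integers $\xi_z\ge0$ with $\mathbb P(\xi_z\ge j)=2^{-j}$. Place mass $(1+\xi_z)/T$ at $z/L\in\mathbb R^d$. The expected total mass is at most $2^{d+1}V/T$. Hence the total is at most $2^{d+2}V/T$ with probability at least $1/2$.

Call $n:\Lambda\to\mathbb Z_{\ge0}$ a pattern if $\sum_zn(z)\le T$. There are at most $(V+1)^T$ patterns. Say that $n$ fits at $t\in\Lambda$ if $\xi_{z+t}\ge n(z)$ for all $z\in\Lambda$. This event has probability at least $2^{-T}\ge V^{-1/2}$.

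The support of a pattern has at most $T$ points, so each of its translates meets at most $T^2$ translates. We can therefore select at least $V/T^2$ disjoint translates, which give independent events. The probability that some pattern fits nowhere is at most
$$
(V+1)^T\exp(-\sqrt V/T^2),
$$
which is below $1/2$ for small $\lambda$. Fix a realization that satisfies the mass bound and in which every pattern fits.

Translate $\mathbb Y\in\mathcal E_d$ into $[0,1]^d$, and let $p$ be the image of $\nu$ under $y\mapsto\lfloor Ly\rfloor$. The pattern $\lfloor Tp\rfloor$ fits at some $t$. Thus $(1+\xi_{z+t})/T\ge p(z)$ for all $z\in\Lambda$, and $y\mapsto(\lfloor Ly\rfloor+t)/L$ induces a plan of mass one.

This map changes distances by at most $\sqrt d/L\le1$. Since $s\le2$, its cost is at most $16d/L^2\le2\lambda\varepsilon$. Lemma B.1(1) gives $|\gamma|\ge1-\varepsilon$ for every optimal plan. Finally, $V/T=O(\lambda^{-d/2}/\log(1/\lambda))$. ∎

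### E.3 Part (2): The Lower Bound

Put $\kappa=1-\varepsilon$ and $N=\lceil\log(1/\lambda)\rceil$, with $\lambda$ small. Constants $C\ge1$ depend only on $d$ and $\varepsilon$, and may change from line to line. Suppose that each member of $\mathcal E_d$ has some optimal plan of mass at least $\kappa$. We prove that $|\mu|\ge\lambda^{-d/2}/(CN)$.

**A random target.** Let $y_1,\dots,y_N$ be independent and uniform in $K=[0,1/\sqrt d]^d$. Let $\Omega$ be the event that the points are distinct and that the closed $\tau$-neighborhood of every hyperplane contains fewer than $\kappa N/4$ of them.

For a suitable $\tau=\tau(d,\kappa)>0$ and large $N$, we have $\mathbb P(\Omega)\ge1/2$. Indeed, each such neighborhood meets $K$ inside one of finitely many slabs of width $4\tau$. For small $\tau$, each of these slabs has probability at most $\kappa/8$, and the law of large numbers applies.

**Sampling a plan.** Fix an outcome in $\Omega$, and an optimal plan of mass at least $\kappa$ to the uniform measure on these points. Draw $x_i$ independently from the measures $P_i$ in (7), and let $S=\{i:x_i\ne\partial\}$. For $i\in S$, put
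$$
R_i=\sum_{j\in S\setminus\{i\}}\big(g_X(x_i,x_j)-\|y_i-y_j\|^s\big)^2.
$$
We have $\mathbb E|S|\ge\kappa N$, so $\mathbb P(|S|\ge\kappa N/2)\ge\kappa/2$. Lemma B.1(1) gives $\mathbb E\sum_{i\in S}R_i\le2\lambda N^2$. Hence, with probability at least $\kappa/4$, both $|S|\ge\kappa N/2$ and $\sum_{i\in S}R_i\le8\lambda N^2/\kappa$ hold.

In that case, at least $\kappa N/4$ indices have $R_i\le32\lambda N/\kappa^2$. By the definition of $\Omega$, we can successively choose $a_0,\dots,a_d\in S$ so that:

- $R_{a_l}\le32\lambda N/\kappa^2$ for each $l$;
- for $l\ge1$, the point $y_{a_l}$ is at distance more than $\tau$ from the affine hull of $y_{a_0},\dots,y_{a_{l-1}}$.

Let $F_{S,a}(y)\subset X^S$ be the set of tuples $(x_i)_{i\in S}$ for which these two conditions hold. By (7), every outcome in $\Omega$ satisfies
$$
\frac\kappa4\le\sum_{|S|\ge\kappa N/2}\ \sum_{a\in S^{d+1}}(N\mu)^{\otimes S}\big(F_{S,a}(y)\big).\tag{8}
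$$

**A volume estimate.** Fix $S$, $a$, the points $(x_i)_{i\in S}$, and positions $y_{a_0},\dots,y_{a_d}$ satisfying the second condition. The vectors $y_{a_l}-y_{a_0}$, $1\le l\le d$, have length at most one and determinant at least $\tau^d$ in absolute value.

Subtracting squared distances to $y_{a_l}$ and $y_{a_0}$ gives an affine function with gradient $2(y_{a_0}-y_{a_l})$. Also, $t\mapsto t^{2/s}$ is $2$-Lipschitz on $[0,1]$. It follows that, for $z,z'\in K$,
$$
\|z-z'\|^2\le C\sum_{l=0}^d\big(\|z-y_{a_l}\|^s-\|z'-y_{a_l}\|^s\big)^2.
$$
Let $u=|S|-d-1\ge\kappa N/4$. The positions of the other $u$ points of $S$ that satisfy the first condition therefore form a set of diameter at most $C\sqrt{\lambda N}$ in $\mathbb R^{du}$. A ball of radius $r$ in $\mathbb R^n$ has volume at most $(Cr/\sqrt n)^n$. Hence this set has probability at most $(C\lambda^{d/2})^u$.

Take expectations in (8) and apply Fubini's theorem. With $t=CN|\mu|\lambda^{d/2}$, we obtain
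$$
\frac\kappa8\le N^{d+1}\lambda^{-d(d+1)/2}\sum_{|S|\ge\kappa N/2}t^{|S|}.
$$
Since $1/\lambda\le e^N$, the right side is at most $C^Nt^{\kappa N/2}$ if $t\le1$. Thus $t$ is bounded below by a positive constant, as required. ∎

### E.4 Part (3)

Let $X=h\mathbb Z^d\cap[-4,4]^d$ with the Euclidean metric and unit masses. Here $h$ is a sufficiently small multiple of $\lambda$, with $\sqrt d\,h\le1/2$. Constants now depend only on $d$. Let $\gamma$ be an optimal plan to $\mathbb Y\in\mathcal E_d$, and let $\bar x,\bar y$ be the means under $\bar\gamma$.

Since $2\lambda\le1$, Lemma B.1(2) gives $\int\|x-x'\|^s\,d\bar\gamma(x',y')\le2$ for $\gamma_X$-a.e. $x$. Hence $\|x-\bar x\|\le2$. Translating the plan by a lattice vector preserves its mass and optimality, so we may assume $\|\bar x\|\le1/2$.

Compare $\gamma$ with the plan that translates $\gamma_Y$ into the unit ball and rounds it to the lattice. This gives $C(\bar\gamma)\le16dh^2$. All distances involved are bounded and $s\le2$, so
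$$
\big\|\,\|x-x'\|^2-\|y-y'\|^2\,\big\|_{L^2(\bar\gamma^{\otimes2})}\le Ch.
$$

Define $U,V:\mathbb R^d\to L^2(\bar\gamma)$ by $Uv=v\cdot(x-\bar x)$ and $Vv=v\cdot(y-\bar y)$. Put $A=UU^*$ and $B=VV^*$. The kernel of $A-B$ is $-\frac12$ times the doubly centered version of the function in the last display. Since $A-B$ has rank at most $2d$, its trace norm satisfies $\|A-B\|_1\le Ch$.

The Powers-Størmer inequality [14] states that $\|A^{1/2}-B^{1/2}\|_{HS}^2\le\|A-B\|_1$ for positive trace-class operators. Polar decomposition gives $\|V^*U\|_1=\|B^{1/2}A^{1/2}\|_1\ge\operatorname{tr}(B^{1/2}A^{1/2})$. Minimizing over orthogonal matrices $O$, we obtain
$$
\min_O\|U-VO\|_{HS}^2=\operatorname{tr}A+\operatorname{tr}B-2\|V^*U\|_1\le\|A^{1/2}-B^{1/2}\|_{HS}^2\le Ch.
$$
Thus some Euclidean isometry $\Phi$ satisfies $\Phi\bar y=\bar x$ and $\int\|x-\Phi y\|^2\,d\bar\gamma\le Ch$.

For any $y_0\in Y$, we have $\|\Phi y_0\|\le3/2$. Its nearest lattice point $x_0$ belongs to $X$, and
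$$
\big|\,\|x_0-x'\|-\|y_0-y'\|\,\big|\le\sqrt d\,h+\|x'-\Phi y'\|.
$$
Consequently $\rho_\gamma(x_0,y_0)\le Ch<2\lambda$, and Lemma B.1(3) gives $|\gamma|=1$. The reference has mass $O(h^{-d})=O(\lambda^{-d})$. ∎
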